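# COMBINING TREATMENT RULES: TWO RULES ATTAIN THE OPTIMAL REGRET EXPONENT 2/3 ON AVERAGE OVER TREATMENT COSTS

Claude

*Autonomous unpublished manuscript*

Estimates of conditional treatment effects are often used to decide who should be treated. With $n$ observations and a class of rules of VC dimension $d$, the minimax welfare regret at a given treatment cost is of order $(d/n)^{1/2}$. This article shows that combining rules beats this rate at most costs, without a margin condition or correct specification. Consider a randomized experiment with bounded effects and sub-Gaussian scores. A tuning-free procedure that returns the union or intersection of two rules from the class has, up to logarithmic factors, regret $(d/n)^{1/2}$ at every cost and $(d/n)^{2/3}$ on average over costs. Its regret exceeds $t$ only on a set of costs of measure $(d/n)^2/t^3$. Lower bounds for linear rules show that these orders are optimal, and that methods returning a single linear rule remain at $(d/n)^{1/2}$ on average. If the covariate space has a known partition into cells of probability at most $1/n$, a second procedure gives one effect estimate whose level sets have these guarantees and whose squared error is within order $(\log J)/n$ of the best of $J$ bounded candidates. For observational data, the bounds include the squared bias of a doubly robust score.

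## 1. INTRODUCTION

A firm, clinic, or public agency that estimates a conditional treatment effect usually intends to act on it. The natural action is to treat the units whose estimated effect exceeds the cost of treatment. Several estimates or eligibility rules are typically available, and the rule that is best at one cost need not be best at another.

Rolling, Yang, and Velez (2019) argued that estimates of conditional treatment effects should be combined rather than selected. They proposed a method, TEEM, for doing so under squared error loss. For this loss, Lan and Syrgkanis (2024) have since shown that the best of $J$ candidates can be matched up to order $(\log J)/n$ and a nuisance term. Rolling et al. closed their article by raising the corresponding problem for treatment targeting. They anticipated that a different objective would require a different combining formula.

Existing theory suggests that combination has little to offer for targeting. Following Manski (2004), a rule is judged by its welfare regret relative to the best rule in a class. For a class of VC dimension $d$, selection by empirical welfare maximization attains the minimax order $(d/n)^{1/2}$ (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). Welfare is linear in the rule, so averaging rules gains nothing from curvature; see Lecué (2007) for classification. Faster rates are available under restrictions on the distribution, such as margin conditions, regularity of the effect distribution, or small optimal error (Qian and Murphy, 2011; Luedtke and Chambaz, 2020; Casacuberta and Hardt, 2026; Mathiasen, Qian, and Zhivotovskiy, 2026).

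Two questions therefore remain. First, can combination improve the rate of welfare regret without such restrictions? Second, can a single combined estimate serve both estimation and targeting?

This article answers the first question by examining regret as a function of the cost. The square-root rate cannot be improved at a cost fixed in advance, because the distribution can be tailored to that cost. For selection, a single distribution can be this difficult throughout an interval of costs. For combination, it cannot. With bounded effects and sub-Gaussian unbiased scores, the costs at which regret exceeds $t$ have measure at most $(d/n)^2/t^3$, up to logarithmic factors, and this order is optimal. Moreover, *two* rules joined by "and" or "or" suffice. The combined rule may lie outside the original class, and the lower bound for selection shows that this is necessary in general.

The answer to the second question is also positive when the covariates can be divided into known cells of small probability. One estimate then has the optimal remainder for squared error, and thresholding it gives the welfare guarantees above. Ranking by it also gives square-root regret under every budget constraint.

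Several ideas used here have precedents. The first procedure is modeled on Q-aggregation (Dai, Rigollet, and Zhang, 2012), which scores a combination together with its components. Two components also suffice for squared error (Audibert, 2007). Bousquet and Zhivotovskiy (2021) obtain fast classification rates by abstaining where two classifiers disagree and receiving a discount for doing so. Here no abstention is allowed. The new ingredient is a deterministic covering lemma that compares pairs of rules at different costs.

The second procedure uses defensive forecasting (Vovk, Takemura, and Shafer, 2005; Chernov and Vovk, 2009). Its goal is related to omniprediction (Gopalan et al., 2022), where square-root regret for many losses simultaneously is known (Okoroafor, Kleinberg, and Kim, 2025; Gibbs and Tibshirani, 2025). Noarov and Roth (2026) study derandomization in that setting, and Frongillo et al. (2026) obtain simultaneous fast and slow rates without covariates. The exponent $2/3$ also appears in squared swap multicalibration (Hu et al., 2025), which is closely related to our averaged bound for unrestricted predictors. To our knowledge, the two-rule result, the matching bounds on exceptional costs, and the simultaneous guarantee with covariates are new.

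Section 2 formulates the problem. Section 3 presents the two-rule procedure, and Section 4 gives the lower bounds. Section 5 constructs the single estimate, and Section 6 concludes. Proofs are in the Appendix.

## 2. FRAMEWORK

We observe i.i.d. triples $(Y_i,T_i,U_i)$, $1\le i\le n$, with $n\ge2$, treatment $T_i\in\{0,1\}$, and covariates $U_i\in\mathcal U$. Put
$$
f_j(u)=E(Y\mid T=j,U=u),\qquad \Delta=f_1-f_0 .
$$
Under unconfounded assignment, $\Delta$ is the conditional average treatment effect. We write $P$ for probability and integration under the covariate distribution, $P_n$ for the empirical version, and $\|\cdot\|$ for the $L_2(P)$ norm.

Each observation is converted into a score $\Gamma_i$. A standard choice is the doubly robust score
$$
\Gamma=\hat f_1(U)-\hat f_0(U)+\frac{T\{Y-\hat f_1(U)\}}{\hat e(U)}-\frac{(1-T)\{Y-\hat f_0(U)\}}{1-\hat e(U)},
$$
where $\hat e$ estimates the propensity score $e$. Nuisance fits and candidates come from an independent training sample, on which we condition throughout. Let $m(u)=E(\Gamma\mid U=u)$ and $b=m-\Delta$. For the score above,
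$$
b=(e-\hat e)\left\{\frac{f_1-\hat f_1}{\hat e}+\frac{f_0-\hat f_0}{1-\hat e}\right\},
$$
so $b=0$ when the propensity score is known.

**Assumption 1.** $|\Delta|\le1$, $|m|\le1$, and $E[\exp\{x(\Gamma-m(U))\}\mid U]\le\exp(\sigma^2x^2/2)$ for all real $x$.

After rescaling, this covers bounded regression functions and nuisance fits, bounded or Gaussian errors of bounded variance, and $\hat e$ bounded away from zero and one. No smoothness is required. The letters $K,K_1,K_2$ denote constants that depend only on $\sigma$.

A *rule* is a measurable set $S\subseteq\mathcal U$ of units to be treated. At cost $c\in[-1,1]$, its welfare and empirical welfare are
$$
V_c(S)=P\{(\Delta-c)1_S\},\qquad \widehat V_c(S)=\frac1n\sum_{i=1}^n(\Gamma_i-c)1_S(U_i).
$$
Let $\Pi$ be a nonempty class of rules. A method that uses the rule $\widehat A_c$ at cost $c$ has regret
$$
R(c)=\sup_{S\in\Pi}V_c(S)-V_c(\widehat A_c). \tag{1}
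$$
The benchmark may change with $c$, and $\Pi$ need not contain the unrestricted optimum $\{\Delta>c\}$. Always $R(c)\le2$. We write $R_+=\max(R,0)$ and make the usual measurability assumptions for suprema.

Let $s_\Pi$ be the largest number of distinct subsets that $\Pi$ can pick out of $2n$ points. For $\delta\in(0,1)$, define
$$
\epsilon=\frac{\log s_\Pi+\log(2n/\delta)}{n}+\|b\|^2. \tag{2}
$$
If $\Pi$ has VC dimension $d$, with $1\le d\le n$, then $\log s_\Pi\le d\log(6n/d)$ by Sauer's lemma. If $\Pi$ consists of all level sets $\{g_j>r\}$ of $J$ candidate effect estimates, then $s_\Pi\le J(2n+1)$. In that case, (1) compares a method with the best candidate, used with its best threshold, separately at each cost.

## 3. DECISIONS USING AN ENSEMBLE OF TWO (DUET)

The procedure follows two rules wherever they agree. It makes one further decision for the entire region $S\triangle S'$ on which they disagree.

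### 3.1. The DUET Algorithm

**Step 1.** For the given cost $c$, choose $S,S'\in\Pi$, possibly equal, to maximize
$$
\widehat V_c(S)+\widehat V_c(S')+\tfrac12\big|\widehat V_c(S\triangle S')\big|. \tag{3}
$$

**Step 2.** Set $\widehat A_c=S\cup S'$ if $\widehat V_c(S\triangle S')>0$. Otherwise set $\widehat A_c=S\cap S'$.

The criterion takes finitely many values, and ties are broken in an order that does not depend on $c$. There is no tuning parameter. By additivity of $\widehat V_c$, the two steps are equivalent to maximizing
$$
\widehat V_c(A)+\tfrac12\widehat V_c(S)+\tfrac12\widehat V_c(S') \tag{4}
$$
over $S,S'\in\Pi$ and $A\in\{S\cup S',S\cap S'\}$.

### 3.2. The Regret Bound

**THEOREM 1.** *Under Assumption 1, the following holds for DUET with probability at least $1-\delta$. For every $t>0$, the set $\{c\in[-1,1]:R(c)>t\}$ is covered by at most $K\epsilon/t^2$ intervals of length $K\epsilon/t$. Consequently, after enlarging $K$,*
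$$
\sup_{|c|\le1}R(c)\le K\epsilon^{1/2}, \tag{5}
$$
$$
\operatorname{Leb}\{c\in[-1,1]:R(c)>t\}\le K\epsilon^2/t^3\quad\text{for all }t>0, \tag{6}
$$
$$
\int_{-1}^1R_+(c)\,dc\le K\epsilon^{2/3}. \tag{7}
$$

By (5), DUET retains the usual worst-case rate up to a logarithm. By (6), for any $\alpha>0$, its regret is at most $(K/\alpha)^{1/3}\epsilon^{2/3}$ outside a set of costs of measure $\alpha$. The positive part in (7) means that gains at some costs are not used to offset losses at others. In observational studies, these rates are unchanged if $\|b\|=O(n^{-1/2})$.

### 3.3. Why Two Rules Suffice

Selection is difficult when two rules are nearly tied and disagree on a large region. Suppose this happens at cost $c$. If their union or intersection is much better, the difficulty disappears. Otherwise, the average effect on the disagreement region is close to $c$. The intersection then outperforms both rules at higher costs, and the union does so at lower costs. A difficult pair at one cost thus supplies an improvement at other costs.

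The next lemma makes this precise for every data set. Write $d_n(A,S)=P_n(A\triangle S)$ and define
$$
\rho_\lambda(c)=\max_{S\in\Pi}\big\{\widehat V_c(S)-\widehat V_c(\widehat A_c)+\lambda d_n(\widehat A_c,S)\big\}.
$$
The last term gives each competitor a bonus for disagreeing with DUET. This bonus will absorb the sampling error.

**LEMMA 1.** *For every data set, every $\Pi$, and all $\lambda,t>0$, the set $\{c:\rho_\lambda(c)>t\}$ is covered by at most $18\lambda/t$ intervals of length $24\lambda$.*

The component terms in (4) matter. Consider four cells $C_1,\dots,C_4$ of equal probability, with effects $\frac12+n^{-1/2}$, $\frac12$, $-1$, and $-1$, and unbiased scores with Gaussian noise. Let $\Pi=\{C_1,\,C_2\cup C_3,\,C_2\cup C_4\}$. Among all pairwise unions and intersections, the two best rules for $|c|\le1/8$ are $C_1$ and $C_2$. By the central limit theorem, maximizing $\widehat V_c(A)$ alone selects $C_2$ with probability bounded away from zero. Its expected regret is therefore of order $n^{-1/2}$ throughout this interval.

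## 4. LOWER BOUNDS

The lower bounds hold in simple experiments. Treatment is a fair coin independent of $U$, and
$$
Y=(T-\tfrac12)\Delta(U)+\varepsilon,\qquad |\Delta|\le1, \tag{8}
$$
with independent standard Gaussian $\varepsilon$. The score $\Gamma=2(2T-1)Y$ satisfies Assumption 1 with $b=0$ and $\sigma=2$. A *linear rule* is a set $\{u:\theta^\top u>r\}$.

**THEOREM 2.** *Let $d\ge1$, $n\ge6d$, and $\epsilon_0=d/n$.*

*(a) Let $\epsilon_0^{2/3}/12\le t\le\epsilon_0^{1/2}/16$. There are $2^d$ affine candidates on $\mathbb R^{d+1}$ and finitely many experiments (8) with the following property. For every $\Pi$ containing the candidates' level sets, and every method, possibly randomized, one of these experiments has*
$$
E\operatorname{Leb}\{c\in[-1,1]:R(c)>t\}\ge10^{-5}\,\epsilon_0^2/t^3 .
$$
*In these experiments $R(c)\ge0$ for all $c$.*

*(b) There are $2^d$ linear candidates on $\mathbb R^d$ and finitely many experiments (8) with the following property. For every $\Pi$ containing the candidates' level sets, and every method that returns a linear rule at each cost, one of these experiments has*
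$$
E\int_{-1/4}^{1/4}R(c)\,dc\ge\epsilon_0^{1/2}/128 .
$$

*In both parts the candidates are bounded by one on the support of $U$.*

Part (a) matches (6) over the relevant range of $t$. Its endpoints match (5) and (7). Thus the bounds of Theorem 1 are optimal up to logarithmic factors when $\Pi$ is the class of linear rules. For level sets of $J=2^d\ge n$ candidates, with $n\ge6d$ and $\delta=1/n$, they are optimal up to constants. Allowing more than two rules cannot improve these worst-case orders.

Part (b) separates combination from selection. It also applies to thresholding a weighted average of linear candidates, which is the form taken by TEEM, even if the weights depend on the cost. In this example $|\Delta-c|\ge1/8$ throughout the interval, so a margin condition alone does not repair selection.

## 5. ONE ESTIMATE FOR ESTIMATION AND TARGETING

The rules returned by DUET need not be nested in $c$, so they need not be level sets of one estimate. We now construct such an estimate from $\Pi$ and candidates $g_1,\dots,g_J:\mathcal U\to[-1,1]$.

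**Assumption 2.** The constant $\sigma$ is known, and $\mathcal U$ has a known countable measurable partition $\{B_l\}$ with $P(B_l)\le1/n$.

Such a partition exists if one covariate has a density bounded by a known constant. For arbitrary covariates, it can be obtained by appending an independent lottery number. The estimate then depends on that number.

### 5.1. The Algorithm

**Step 0.** Put $N=\lfloor n/2\rfloor$, $a=22+\sigma^2$, and
$$
\mathcal G=\{-1,-1+1/n,\dots,1\},\qquad \Lambda=\{2^{-i}:0\le i\le\lceil\log_2n\rceil\}.
$$
Form $\Pi_0\subseteq\Pi$ by keeping one rule for each distinct subset picked out of $U_{N+1},\dots,U_n$.

**Step 1.** List test functions $\phi_k(u,p)$, with rates $\eta_k$ and prior weights $\pi_k$, of two kinds.

- For each $j$, take $\phi=\{g_j(u)-p\}/2$, with rate $1/(2a)$ and weight $1/(2J)$.
- For each $(S,z,\lambda)\in\Pi_0\times\mathcal G\times\Lambda$, take $\phi=1_S(u)-1\{p>z\}$, with rate $\lambda/(2a)$. These tests share the remaining weight equally.

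**Step 2.** For $i=1,\dots,N$, form normalized weights $w_{ik}\propto\pi_k\exp(\sum_{r<i}L_{rk})$, with $L_{rk}$ defined in (9), and let
$$
F_i(u,p)=\sum_kw_{ik}\eta_k\phi_k(u,p).
$$
Define a forecast $p_i(u,\xi)\in\mathcal G$, using a uniform random seed $\xi$, as follows. If $F_i(u,-1)\le0$, forecast $-1$. Otherwise, if $F_i(u,1)\ge0$, forecast $1$. In the remaining case, find the first adjacent grid points $z<z'$ with $F_i(u,z)>0\ge F_i(u,z')$. Randomize between them so that $E_\xi F_i(u,p_i(u,\xi))=0$.

With a fresh seed $\xi_i$ and $p=p_i(U_i,\xi_i)$, record
$$
L_{ik}=\eta_k\phi_k(U_i,p)(\Gamma_i-p)-(4+\sigma^2/2)\eta_k^2\phi_k(U_i,p)^2. \tag{9}
$$

**Step 3.** Independently for each cell $B_l$, draw a uniform index $\tau_l\in\{1,\dots,N\}$ and a uniform seed $\zeta_l$. Set
$$
\widehat\Delta(u)=p_{\tau_l}(u,\zeta_l),\qquad u\in B_l .
$$

### 5.2. The Simultaneous Guarantee

For a budget $\beta\in(0,1]$, let $z$ be the smallest nonnegative grid point with $P(\widehat\Delta>z)\le\beta$. The *ranking rule* $H_\beta$ treats all units with $\widehat\Delta>z$. If $z>0$, it also treats units with $\widehat\Delta=z$ with the probability that exhausts the budget. Welfare extends to randomized rules by linearity.

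**THEOREM 3.** *Under Assumptions 1 and 2, the following statements hold together with probability at least $1-\delta$.*

*(a) The estimate satisfies*
$$
\|\widehat\Delta-\Delta\|^2\le\min_j\|g_j-\Delta\|^2+\frac{K\log(2J/\delta)}n+2\|b\|^2 .
$$

*(b) The rules $\widehat A_c=\{\widehat\Delta>c\}$ satisfy (5), (6), and (7).*

*(c) For every budget $\beta$ and every $S\in\Pi$ with $P(S)\le\beta$, we have $V_0(S)-V_0(H_\beta)\le K\epsilon^{1/2}$.*

When $b=0$, the remainder in (a) has the optimal order for squared error alone (Tsybakov, 2003). Requiring the welfare guarantees therefore leaves that rate unchanged.

## 6. CONCLUSION

Combination improves on selection for treatment targeting, although the improvement is invisible in the minimax risk at one cost. Under Assumption 1, joining two rules raises the exponent of cost-averaged regret from $1/2$ to $2/3$, which is the best possible. Under Assumption 2 as well, one estimate attains this exponent together with the optimal rate for squared error.

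The results have limits. The exceptional costs depend on the data and the distribution, so no faster rate is promised at a prespecified cost. If $\Pi$ expresses a legal or operational constraint, a union or intersection may be inadmissible. Both procedures may be expensive for rich classes, and the logarithmic gap for general VC classes remains open.

## APPENDIX: PROOFS

### A.1. Proof of Lemma 1

Let $W(c)=\max_{S\in\Pi}\widehat V_c(S)$. For any set $X$, put $a_c(X)=W(c)-\widehat V_c(X)$. This is nonnegative for $X\in\Pi$, but may be negative otherwise. For $A\in\{S\cup S',S\cap S'\}$, define
$$
q_c(S,S',A)=a_c(A)+\tfrac12a_c(S)+\tfrac12a_c(S').
$$
By (4), DUET minimizes $q_c$. Call the minimum $G(c)$. Taking $S=S'$ empirically optimal shows that $G(c)\le0$. Also define
$$
D(c)=\max_{S,S'\in\Pi}\{2\lambda d_n(S,S')-a_c(S)-a_c(S')\}\le2\lambda .
$$

*A bound at one cost.* Let $S_1,S_2$ be the pair chosen by DUET. For any $S\in\Pi$,
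$$
\widehat A_c\triangle S\subseteq(S_1\triangle S)\cup(S_2\triangle S).
$$
Applying the definition of $D(c)$ to $(S_1,S)$ and $(S_2,S)$ gives
$$
\lambda d_n(\widehat A_c,S)\le D(c)+\tfrac12a_c(S_1)+\tfrac12a_c(S_2)+a_c(S).
$$
Adding $\widehat V_c(S)-\widehat V_c(\widehat A_c)=a_c(\widehat A_c)-a_c(S)$ yields
$$
\rho_\lambda(c)\le D(c)+G(c). \tag{A.1}
$$

*A witness for each bad cost.* Call $c$ bad if $\rho_\lambda(c)>t$. For each bad cost, fix a pair $(S,S')$ attaining $D(c)$, and write
$$
x=d_n(S,S'),\qquad y=a_c(S)+a_c(S'),\qquad s=\tfrac12\{P_n(S)+P_n(S')\}.
$$
By (A.1), $D(c)=2\lambda x-y>t$. Hence
$$
x>t/(2\lambda),\qquad 0\le y\le2\lambda x . \tag{A.2}
$$
The two values of $q_c(S,S',A)$, for the union and the intersection, sum to $2y$. Each is at least $G(c)$, and $G(c)>-D(c)$ by (A.1). Therefore both satisfy
$$
q_c(S,S',A)<2y+D(c)=y+2\lambda x\le4\lambda x . \tag{A.3}
$$

*Two bad costs.* Let $c\ne c'$ be bad, with witness quantities $(x,y,s)$ and $(x',y',s')$. Label them so that $x'\le x$, and put $h=|c'-c|$. For every set $X$,
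$$
a_{c'}(X)-a_c(X)=W(c')-W(c)+(c'-c)P_n(X).
$$
Average this identity over the two rules witnessing $c'$. Since $a_c\ge0$ on $\Pi$,
$$
W(c')-W(c)+(c'-c)s'\le y'/2 .
$$
Thus, for every $X$,
$$
a_{c'}(X)\le a_c(X)+(c'-c)\{P_n(X)-s'\}+y'/2 . \tag{A.4}
$$

Now use the pair $(S,S')$ witnessing $c$ as a competitor at $c'$. Take $A=S\cap S'$ if $c'>c$, and $A=S\cup S'$ if $c'<c$. The intersection and union have empirical probabilities $s-x/2$ and $s+x/2$. In either case,
$$
(c'-c)\{P_n(A)-s\}=-hx/2 .
$$
Apply (A.4) to $A$, $S$, and $S'$, and use (A.3):
$$
G(c')\le q_{c'}(S,S',A)<4\lambda x+2h|s-s'|-hx/2+y' .
$$
Because $D(c')+G(c')>0$ and $D(c')+y'=2\lambda x'\le2\lambda x$, we obtain
$$
0<6\lambda x+2h|s-s'|-hx/2 .
$$
If $|s-s'|\le t/(16\lambda)$, then $|s-s'|<x/8$ by (A.2), and so $h<24\lambda$.

*Counting.* There are no bad costs unless $t<2\lambda$. In that case, $[0,1]$ is covered by $\lceil16\lambda/t\rceil\le18\lambda/t$ intervals of length $t/(16\lambda)$. The bad costs whose values of $s$ fall in any one of these intervals form a set of diameter at most $24\lambda$. ∎

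### A.2. Proof of Theorem 1

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet, and Lugosi, 2005, Thm. 5.1). Suppose a class $\mathcal C$ picks out at most $M$ subsets of any $2n$ points, and let $\gamma=\log(4M/\alpha)/n$. Each of the following holds for all $C\in\mathcal C$ with probability at least $1-\alpha$:
$$
P(C)-P_n(C)\le2\sqrt{\gamma P(C)},\qquad P_n(C)-P(C)\le2\sqrt{\gamma P_n(C)} . \tag{A.5}
$$
Together they imply
$$
\sqrt{P(C)}\le\sqrt{P_n(C)}+2\sqrt\gamma,\qquad |P(C)-P_n(C)|\le2\sqrt{\gamma P_n(C)}+4\gamma . \tag{A.6}
$$

Let $A$ range over pairwise unions and intersections of rules in $\Pi$, and let $S$ range over $\Pi$. Apply (A.5) to the sets
$$
(S\setminus A)\cap\{m>r\},\qquad(A\setminus S)\cap\{m>r\},\qquad r\in\mathbb R,
$$
with $M=4(2n+1)s_\Pi^3$ and $\alpha=\delta/4$. Then $\gamma\le8\epsilon$.

Write $\phi=1_S-1_A$ and $d_n=d_n(A,S)$. Since $m-c=\int_{-1}^11\{m>r\}\,dr-(1+c)$, (A.6) gives, uniformly in $A$, $S$, and $|c|\le1$,
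$$
|(P-P_n)\{(m-c)\phi\}|\le16\sqrt{\gamma d_n}+32\gamma .
$$
The Cauchy–Schwarz inequality and (A.6), with $r=-2$, also give
$$
|P(b\phi)|\le\|b\|\,(2\sqrt{d_n}+4\sqrt\gamma).
$$
Conditionally on the covariates, there are at most $2s_\Pi^3$ distinct vectors $(\phi(U_i))_{i\le n}$. A sub-Gaussian union bound shows that, with probability at least $1-\delta/2$, all of them satisfy
$$
\Big|\frac1n\sum_i\{\Gamma_i-m(U_i)\}\phi(U_i)\Big|\le\sigma\sqrt{2\gamma d_n}.
$$
Combining these bounds, there is $K_1\ge1$ such that, with probability at least $1-\delta$,
$$
V_c(S)-V_c(A)\le\widehat V_c(S)-\widehat V_c(A)+K_1\sqrt{\epsilon\,d_n(A,S)}+K_1\epsilon
$$
for all $A$, $S$, and $|c|\le1$. On this event, for every $\lambda>0$,
$$
R(c)\le\rho_\lambda(c)+\frac{K_1^2\epsilon}{4\lambda}+K_1\epsilon .
$$

For $t\ge4K_1\epsilon$, take $\lambda=K_1^2\epsilon/t$. Then $R(c)>t$ implies $\rho_\lambda(c)>t/2$, and Lemma 1 gives the covering statement with $K=36K_1^2$. For $t<\min(4K_1\epsilon,2)$, the stated bounds allow one interval containing $[-1,1]$. For $t\ge2$, the set is empty.

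The number of intervals is less than one when $t>\sqrt{K\epsilon}$, which proves (5). Multiplying their number by their length proves (6). Finally,
$$
\int_{-1}^1R_+(c)\,dc\le\int_0^\infty\min(2,K\epsilon^2/t^3)\,dt\le3K^{1/3}\epsilon^{2/3}. \qquad ∎
$$

### A.3. Proof of Theorem 2

Both parts use Assouad's method, with experiments indexed by independent uniform signs. Suppose changing one sign changes the law of the data by Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Every possibly randomized guess of that sign then has average error probability at least $1/4$. Below, $\mathbf e_i$ denotes a standard basis vector.

*(a)* Put $k=\lfloor\epsilon_0/(256t^2)\rfloor$ and $h=\sqrt{k\epsilon_0}$. The range of $t$ ensures that $k\ge1$ and $2kh\le1$. Let $U$ be uniform on the $kd$ points $(l,\mathbf e_i)$, with $1\le l\le k$ and $1\le i\le d$. Set $c_l=(2l-1)h$ and
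$$
\Delta(l,\mathbf e_i)=c_l+h\omega_{li},\qquad g_v(l,\mathbf e_i)=c_l+hv_i,\qquad v\in\{-1,1\}^d .
$$
The candidates extend to affine functions. Changing one $\omega_{li}$ gives divergence $nh^2/(2kd)=1/2$.

For $c\in[c_l-h,c_l+h)$, the set $\{\Delta>c\}$ agrees on the support with $\{g_v>c\}$ for $v=(\omega_{l1},\dots,\omega_{ld})$. For $c$ outside these intervals, it contains all support points or none. Thus $\Pi$ contains an unrestricted optimum at every cost, and $R(c)\ge0$.

Fix $c$ with $|c-c_l|\le h/2$. Let $Z\in[0,1]$ be the fraction of the $d$ points at level $l$ that the method assigns incorrectly, counting randomized assignments fractionally. Then
$$
R(c)\ge hZ/(2k),\qquad EZ\ge1/4 .
$$
It follows that $Z>1/8$ with probability at least $1/7$. On that event,
$$
R(c)>\frac h{16k}=\frac1{16}\sqrt{\epsilon_0/k}\ge t .
$$
The $k$ intervals $|c-c_l|\le h/2$ are disjoint and have total length $kh$. Since $k\ge\epsilon_0/(512t^2)$, averaging over the signs gives
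$$
E\operatorname{Leb}\{c:R(c)>t\}\ge\frac{kh}7\ge10^{-5}\,\epsilon_0^2/t^3 .
$$
At least one sign vector attains this bound.

*(b)* Give the origin probability $3/4$ and each point $\pm\mathbf e_i$ probability $1/(8d)$. Put $h=\sqrt{\epsilon_0}/4$ and
$$
\Delta(0)=-1,\qquad\Delta(\pm\mathbf e_i)=\tfrac12\pm h\omega_i,\qquad g_v(u)=v^\top u,\quad v\in\{-1,1\}^d .
$$
Changing one sign gives divergence $nh^2/(8d)=1/128$. The rule $S^*=\{g_\omega>1/2\}$ belongs to $\Pi$ and treats exactly the support points $\omega_i\mathbf e_i$.

Fix $|c|\le1/4$ and a linear rule $H$. Guess $\omega_i=1$ exactly when $\mathbf e_i\in H$, and let $Z$ be the fraction of incorrect guesses.

If $0\notin H$, convexity shows that $H$ contains at most one of $\pm\mathbf e_i$. No coordinate contributes more welfare under $H$ than under $S^*$, and each incorrect guess loses at least $2h/(8d)$. If $0\in H$, then $V_c(H)\le-5/8-c\le-3/8$, whereas $V_c(S^*)\ge0$. In both cases $R(c)\ge hZ/4$.

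Averaging over the signs gives $ER(c)\ge h/16$. Integrating over $|c|\le1/4$ completes the proof. ∎

### A.4. Proof of Theorem 3

Condition on $U_{N+1},\dots,U_n$, so that the tests are fixed. For test $k$, write
$$
X_k(u,p)=\eta_k\phi_k(u,p)\{m(u)-p\},\qquad Q_k(u,p)=\eta_k^2\phi_k(u,p)^2 .
$$
We have $|\phi_k|\le1$, $a\eta_k\le1/2$, and $|X_k|\le2\eta_k|\phi_k|\le1/2$. Let $\bar X_{ik}$ and $\bar Q_{ik}$ be their expectations at $(U,p_i(U,\xi))$, over a fresh pair $(U,\xi)$, given the past. We establish three exponential moment bounds.

*The recorded gains.* Assumption 1 and the inequality $\exp(x-x^2)\le1+x$, valid for $x\ge-1/2$, give
$$
E\{\exp(L_{ik})\mid\text{past},U_i,\xi_i\}\le\exp(X_k-4Q_k)\le1+X_k .
$$
The $w_{ik}$-weighted sum of the $X_k$ is $F_i(u,p)\{m(u)-p\}$. This is nonpositive in the two endpoint cases of Step 2. In the remaining case, $E_\xi F_i=0$, so its expectation over $\xi$ is
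$$
E_\xi\{F_i(u,p)(z-p)\}\le1/(44n).
$$
Iterating over $i$ gives
$$
E\sum_k\pi_k\exp\Big(\sum_{i\le N}L_{ik}\Big)\le\{1+1/(44n)\}^N\le2 . \tag{A.7}
$$

*Population values.* Assumption 1 also bounds the conditional expectation of $\exp(-L_{ik})$ by $\exp(y)$, where $y=-X_k+(4+\sigma^2)Q_k$. Here $|y|\le3\eta_k|\phi_k|\le1$, so $\exp(y)\le1+y+9Q_k$. Consequently,
$$
E\{\exp(-L_{ik})\mid\text{past}\}\le\exp\{-\bar X_{ik}+(a-9)\bar Q_{ik}\}.
$$
Put $M_k=\sum_{i\le N}\{\bar X_{ik}-(a-9)\bar Q_{ik}\}$. Iterating gives
$$
E\exp\Big(M_k-\sum_{i\le N}L_{ik}\Big)\le1 . \tag{A.8}
$$

*Assignment to cells.* Given the data and the seeds of Step 2, the variables
$$
y_l=N\int_{B_l}(X_k-aQ_k)(u,\widehat\Delta(u))\,P(du)
$$
are independent. Since $NP(B_l)\le1$ and $|X_k-aQ_k|\le3\eta_k|\phi_k|$, we have
$$
|y_l|\le1,\qquad y_l^2\le9N\int_{B_l}Q_k\,dP .
$$
Using $E\exp(y_l)\le\exp(Ey_l+Ey_l^2)$ and summing over cells gives
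$$
E\exp\Big(\sum_ly_l-M_k\Big)\le1 . \tag{A.9}
$$

Apply Markov's inequality to (A.7) and to the $\pi_k$-weighted sums of (A.8) and (A.9). With probability at least $1-\delta/2$, each of the three exponents is at most $\log\{8/(\pi_k\delta)\}$ for every $k$. Adding them yields
$$
P\{\phi_k(m-\widehat\Delta)\}\le a\eta_kP\phi_k^2+\frac{3\log\{8/(\pi_k\delta)\}}{N\eta_k}, \tag{A.10}
$$
where $\phi_k$ is evaluated at $(u,\widehat\Delta(u))$.

Next apply the first inequality in (A.5), on the last $n-N$ covariates, to symmetric differences of pairs in $\Pi$. With probability at least $1-\delta/2$, every $S\in\Pi$ has a representative $S_0\in\Pi_0$ with $P(S\triangle S_0)\le K\epsilon$. Their welfares then differ by at most $2K\epsilon$ at every cost. Work on the intersection of these two events.

*(a)* For $\phi=(g_j-\widehat\Delta)/2$,
$$
\|\widehat\Delta-\Delta\|^2-\|g_j-\Delta\|^2=4P\{\phi(m-\widehat\Delta)\}-4P(\phi b)-4P\phi^2 .
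$$
Use (A.10), with $a\eta_k=1/2$ and $\pi_k=1/(2J)$, together with $-4\phi b\le2\phi^2+2b^2$. The terms in $P\phi^2$ cancel, and (a) follows from $N\ge n/3$.

*(b)* For $S\in\Pi_0$, the function $\phi=1_S-1\{\widehat\Delta>c\}$ is one of the tests, because $\widehat\Delta$ takes values in $\mathcal G$. Also $\phi^2=|\phi|$, and
$$
V_c(S)-V_c(\widehat A_c)=P\{\phi(m-\widehat\Delta)\}-P(\phi b)-P\{|\phi|\,|\widehat\Delta-c|\}.
$$
For these tests, $\log\{8/(\pi_k\delta)\}\le Kn\epsilon$. Use (A.10) with $a\eta_k=\lambda/2$, and use $-\phi b\le\lambda|\phi|/2+b^2/(2\lambda)$. Passing from $\Pi_0$ to $\Pi$, we obtain, for some $K_2\ge1$,
$$
R(c)\le P\big(\lambda-|\widehat\Delta-c|\big)_++K_2\epsilon/\lambda\qquad\text{for all }|c|\le1,\ \lambda\in\Lambda. \tag{A.11}
$$

The first term is at most $\lambda$. Since $\epsilon\ge1/n$, choosing $\lambda$ within a factor of two of $\min(1,\sqrt\epsilon)$ proves (5) when $\epsilon\le1$. For $\epsilon>1$, (5) follows from $R\le2$.

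The integral of the first term in (A.11) over all real $c$ is exactly $\lambda^2$. For $2K_2\epsilon\le t\le2$, choose $\lambda\in\Lambda$ between $2K_2\epsilon/t$ and $4K_2\epsilon/t$. Markov's inequality for Lebesgue measure gives
$$
\operatorname{Leb}\{c\in[-1,1]:R(c)>t\}\le2\lambda^2/t\le32K_2^2\epsilon^2/t^3 .
$$
For $t>2$ the set is empty, and for $t<\min(2K_2\epsilon,2)$ the last bound exceeds $2$. This proves (6), and integration gives (7).

*(c)* Let $z$ be the threshold defining $H_\beta$. Either $z=0$ or $H_\beta$ exhausts the budget. Hence $P(S)\le\beta$ implies
$$
V_0(S)-V_0(H_\beta)\le V_z(S)-V_z(H_\beta).
$$
If $z=0$, the right side is at most $K\epsilon^{1/2}$ by (5). If $z>0$, the rule $H_\beta$ is a mixture of $\{\widehat\Delta>z\}$ and $\{\widehat\Delta\ge z\}$. Applying (5) at $c=z$ and letting $c\uparrow z$, respectively, bounds the regret of both rules at cost $z$ by $K\epsilon^{1/2}$. ∎
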